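# Second-order convergence of trust-region methods with varying curvature tests and no quadratic decrease condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gratton, Sartenaer and Toint proved that a trust-region method which regularly tests curvature along a fixed set of directions has weakly second-order critical limit points along its test iterations, provided all other steps satisfy a quadratic decrease condition. It is shown that this condition and the Lipschitz continuity of the Hessians can both be deleted, and that the test directions may vary. Consequently, if exact Lipschitz Hessians are used, the radius expands at very successful iterations and directions are kept until a step succeeds, one random test direction per iteration makes every limit point second-order critical with probability one. No threshold on the probability of detecting negative curvature is needed. For a fixed set tested at bounded intervals, under the same provisos, deleting the decrease condition raises the worst-case bound for reaching curvature at least $-\epsilon$ from $O(\epsilon^{-3})$ to $O(\epsilon^{-5})$ iterations, and the exponent 5 is attained.

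**Keywords:** nonlinear optimization, second-order criticality, trust-region methods, random directions, worst-case complexity.

## 1 Introduction

An algorithm for the nonconvex problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

should not be attracted by saddle points. Trust-region methods avoid points of negative curvature if the leftmost eigenvalue of the Hessian is exploited at every iteration (see Conn, Gould and Toint [6, Section 6.6]), and they then reach approximate second-order points in $O(\epsilon^{-3})$ iterations [3]. This theory has recently been extended to general radius updates by Rieussec and Bastin [13], again with an eigenvalue condition on every step.

Motivated by multigrid methods, Gratton, Sartenaer and Toint [9] considered the case where curvature is known only along a fixed set of directions, and only at certain test iterations. Their main result [9, Theorem 3.11] is that curvature along these directions is nonnegative at limit points of the test iterates. To obtain it, they require every other step $s_k$ to reduce the model by a fixed multiple of $\|s_k\|^2$, which stops uninformed steps from shrinking the radius near a saddle point. The condition has a cost, since a step violating it triggers an unscheduled test. It also ties the theory to a fixed set: if the directions vary, a test may miss the negative curvature and shrink the radius in turn.

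Methods based on random models or subspaces meet the same difficulty. They resolve it by asking that the information be good with a probability exceeding some threshold, so that expansions of the radius outweigh contractions (see Bandeira, Scheinberg and Vicente [2], Cartis and Roberts [4] and, for cubic regularization, [5]). Gradients are also inexact in these works, and Huang and Zhang [10] show that such a threshold is necessary in probabilistic direct search. With exact gradients, Dragomir, Jiang, Sun and Boumal [7] escape saddle points efficiently by randomizing the subproblem solver, but they modify the acceptance ratio and assume nondegenerate critical points. Dense or random directions have also been used to obtain second-order properties of direct search [1, 11].

Our purpose is to show that, with exact gradients, the basic trust-region mechanism needs neither a quadratic decrease condition nor a probability threshold. The reason is that the gradient is small relative to the radius whenever a small radius fails to expand. By the trapezoidal rule, the objective can hardly change between two successive such failures. A step exploiting negative curvature changes it too much, and so protects the iterations that follow.

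Section 2 describes the algorithm. Section 3 proves the extension of [9, Theorem 3.11] (Theorem 3.6) and, for exact Lipschitz Hessians, its counterpart for random tests (Theorem 3.10). Section 4 determines the worst-case cost of deleting the decrease condition when the test set is fixed. The multigrid application is revisited in Section 5, and conclusions are drawn in Section 6.

## 2 A trust-region algorithm with varying test directions

At the iterate $x_k$, a twice continuously differentiable model $m_k$ is given on the trust region $\mathcal B_k=\{x\mid \|x-x_k\|\le\Delta_k\}$, where $\|\cdot\|$ is the Euclidean norm. It satisfies $m_k(x_k)=f(x_k)$ and $\nabla m_k(x_k)=\nabla f(x_k)\stackrel{\rm def}{=}g_k$. We write $H_k=\nabla^2m_k(x_k)$, and denote the decrease predicted for a step $s_k$ by $\delta m_k=m_k(x_k)-m_k(x_k+s_k)$. Every step must satisfy the *Cauchy condition*

$$\delta m_k\ge\kappa_{\rm red}\|g_k\|\min\left[\frac{\|g_k\|}{1+\|H_k\|},\Delta_k\right] \tag{2.1}$$

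with $\kappa_{\rm red}\in(0,1)$. Iteration $k$ also has a closed, possibly empty, set $\mathcal D_k$ of unit *test directions*, and we define

$$\chi_k=\min_{d\in\mathcal D_k}\langle d,H_kd\rangle, \tag{2.2}$$

with $\chi_k=+\infty$ if $\mathcal D_k=\emptyset$. If $\chi_k<0$, we require the *weak curvature condition* of [9],

$$\delta m_k\ge\kappa_{\rm wcc}|\chi_k|\min[\chi_k^2,\Delta_k^2], \tag{2.3}$$

with $\kappa_{\rm wcc}\in(0,\frac12)$. Nothing else is asked of the step.

> **Algorithm 2.1: Algorithm with Varying Test Directions**
>
> **Step 0: Initialization.** Choose $x_0$, $\Delta_0>0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3\le\gamma_4$. Set $k=0$.
>
> **Step 1: Step calculation.** Select $\mathcal D_k$. Find $s_k$ with $\|s_k\|\le\Delta_k$ satisfying (2.1) and, if $\chi_k<0$, (2.3).
>
> **Step 2: Acceptance of the trial point.** Let $\rho_k=[f(x_k)-f(x_k+s_k)]/\delta m_k$. Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.
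>
> **Step 3: Radius update.** Choose $\Delta_{k+1}$ in $[\gamma_3\Delta_k,\gamma_4\Delta_k]$ if $\rho_k\ge\eta_2$, in $[\gamma_2\Delta_k,\Delta_k]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\gamma_1\Delta_k,\gamma_2\Delta_k]$ otherwise. Replace $k$ by $k+1$ and return to Step 1.

If $\delta m_k=0$, which forces $g_k=0$ and $\chi_k\ge0$, we set $s_k=0$ and $\rho_k=1$. We let $\mathcal S=\{k\mid\rho_k\ge\eta_1\}$ and $\mathcal V=\{k\mid\rho_k\ge\eta_2\}$ index the *successful* and *very successful* iterations.

Optimality is measured against a nonempty closed set $\mathcal D$ of unit vectors. A point $x$ is *weakly second-order critical* if

$$\nabla f(x)=0\quad\text{and}\quad\chi(x)\stackrel{\rm def}{=}\min_{d\in\mathcal D}\langle d,\nabla^2f(x)d\rangle\ge0. \tag{2.4}$$

When $\mathcal D$ is the unit sphere, this is ordinary second-order criticality.

Two choices of test sets are of particular interest. In the *fixed-set case*, $\mathcal D_k=\mathcal D$ for $k$ in a set $\mathcal T$ of test iterations, and $\mathcal D_k=\emptyset$ otherwise. The algorithm of [9] is this case with the additional *quadratic model decrease* condition

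$$\delta m_k\ge\kappa_{\rm qmd}\|s_k\|^2\quad\text{for all }k\notin\mathcal T, \tag{2.5}$$

where $\kappa_{\rm qmd}>0$. In the *single-direction case*, one unit vector $d_k$ is supplied per iteration and

$$\mathcal D_k=\begin{cases}\{d_k\}&\text{if }k=0\text{ or }k-1\in\mathcal S,\\ \mathcal D_{k-1}\cup\{d_k\}&\text{otherwise.}\end{cases} \tag{2.6}$$

If $H_k$ is unchanged after unsuccessful iterations, computing $\chi_k$ then requires only one new Rayleigh quotient.

## 3 Asymptotic second-order properties

We group our assumptions as in [9]. Those on the objective function are the following.

**AF.1** $f$ is twice continuously differentiable on $\mathbb R^n$.

**AF.2** $f(x)\ge\kappa_{\rm lbf}$ for all $x$.

**AF.3** $\|\nabla^2f(x)\|\le\kappa_{\rm uH}-1$ for all $x$, where $\kappa_{\rm uH}>1$.

On the models, we assume:

**AM.1** $\|\nabla^2m_k(x)\|\le\kappa_{\rm uH}-1$ for all $k$ and all $x\in\mathcal B_k$.

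**AM.2** For each $\omega>0$ there is an $r>0$ such that $\|\nabla^2m_k(x)-H_k\|\le\omega$ for all $k$ and all $x\in\mathcal B_k$ with $\|x-x_k\|\le r$.

**AM.3** If $\|g_k\|\to0$, then $|\langle d,[\nabla^2f(x_k)-H_k]d\rangle|\to0$ uniformly over $d\in\mathcal D_k\cup\{s_k/\|s_k\|\}$, the last vector being omitted if $s_k=0$.

Note that AM.2 is automatic for quadratic models, and is weaker than the Lipschitz condition of [9]. For the assumptions on the algorithm, we define

$$\mathcal T(d,\sigma)=\{k\mid{\rm dist}(d,\mathcal D_k)\le\sigma\},$$

the distance to the empty set being infinite.

**AA.1** If $k\notin\mathcal S$ and $k^+$ is the first successful iteration after $k$, then $\mathcal D_k\subseteq\mathcal D_{k^+}$.

**AA.2** $\mathcal T(d,\sigma)$ is infinite for each $d\in\mathcal D$ and $\sigma>0$.

**AA.3** For each $d\in\mathcal D$ and $\sigma>0$, there is an integer $q(d,\sigma)$ bounding the number of successful iterations strictly between successive indices of $\mathcal T(d,\sigma)$.

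**AA.4** $\gamma_3>1$.

In the fixed-set case $\mathcal T(d,\sigma)=\mathcal T$, and these are exactly AA.1–AA.4 of [9]. Under AF.2 the non-increasing sequence $\{f(x_k)\}$ has a finite limit, which we denote by $f_\infty$.

We first recall [6, Theorem 6.4.6]. Its proof uses the ratio $\rho_k$ only when $g_k\ne0$, and is thus unaffected by our convention for $\delta m_k=0$.

**Theorem 3.1** *Suppose that AF.1–AF.3 and AM.1 hold. Then $\|g_k\|\to0$.*

We shall repeatedly use the fact that, by the definition of $\rho_k$,

$$(1-\eta_2)\,\delta m_k<f(x_k+s_k)-m_k(x_k+s_k)\quad\text{for all }k\notin\mathcal V. \tag{3.1}$$

The next lemma records the geometric growth of the radius over very successful iterations, which is also used in the proof of [9, Theorem 3.11].

**Lemma 3.2** *Suppose that AA.4 holds, that $j<\ell$, and that $k\in\mathcal V$ for $j<k<\ell$. Then*

$$\sum_{k=j}^{\ell}\Delta_k\le\kappa_{\rm dst}\Delta_\ell,\qquad\text{where }\ \kappa_{\rm dst}\stackrel{\rm def}{=}\frac1{\gamma_1}+\frac{\gamma_3}{\gamma_3-1}.$$

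*Moreover, $x_k$ and $x_k+s_k$ are within distance $\kappa_{\rm dst}\Delta_\ell$ of $x_t$ for all $k,t\in\{j,\dots,\ell\}$.*

**Proof.** We have $\Delta_k\le\gamma_3^{k-\ell}\Delta_\ell$ for $j<k\le\ell$, and $\Delta_j\le\Delta_{j+1}/\gamma_1\le\Delta_\ell/\gamma_1$. Summing gives the first claim. The second follows because $x_k-x_t$ and $x_k+s_k-x_t$ are signed sums of distinct steps among $s_j,\dots,s_\ell$. □

We now come to the crucial estimate, in which the test directions play no role. Trapezoidal estimates are used for a different purpose in the analysis of accelerated gradient methods [12]. Define

$$\omega_0=(1-\eta_2)\kappa_{\rm red}\quad\text{and}\quad\kappa_{\rm trp}=\kappa_{\rm dst}^2\sqrt{\kappa_{\rm uH}/\omega_0}.$$

**Lemma 3.3** *Suppose that AF.1, AM.1 and AA.4 hold, and let $j<\ell$ be successive indices outside $\mathcal V$. Suppose also that, for some $\omega\in(0,\omega_0]$,*

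$$|f(x_k+s_k)-m_k(x_k+s_k)|\le\omega\|s_k\|^2 \tag{3.2}$$

*for $k\in\{j,\ell\}$, and that $\|\nabla^2f(x)-\nabla^2f(x_j)\|\le\omega$ on the segment $[x_j,x_\ell]$. Then*

$$f(x_j)-f(x_\ell)\le\kappa_{\rm trp}\sqrt\omega\,\Delta_\ell^2.$$

**Proof.** Let $k\in\{j,\ell\}$ and $a=\|g_k\|/\Delta_k$. From (2.1), AM.1, (3.1) and (3.2),

$$\omega_0\,a\min[a/\kappa_{\rm uH},1]<\omega\le\omega_0.$$

This excludes $a\ge\kappa_{\rm uH}$, and therefore gives $a^2\le\kappa_{\rm uH}\omega/\omega_0$. With $v=x_\ell-x_j$, Lemma 3.2 then yields

$$\|g_j\|+\|g_\ell\|\le\sqrt{\kappa_{\rm uH}\omega/\omega_0}\;\kappa_{\rm dst}\Delta_\ell\quad\text{and}\quad\|v\|\le\kappa_{\rm dst}\Delta_\ell. \tag{3.3}$$

Let $\phi(\tau)=f(x_j+\tau v)$. Integrating by parts and using $\int_0^1(\frac12-\tau)\,d\tau=0$, we obtain

$$\phi(1)-\phi(0)=\tfrac12\langle g_j+g_\ell,v\rangle+\int_0^1(\tfrac12-\tau)\,[\phi''(\tau)-\phi''(0)]\,d\tau.$$

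The integral is at most $\frac14\omega\|v\|^2$ in absolute value. The conclusion follows from (3.3) and $\omega\le\sqrt{\kappa_{\rm uH}\omega/\omega_0}$. □

We next show that repeated detection of negative curvature forces small radii. The argument is that of [9, Lemmas 3.5 and 3.8].

**Lemma 3.4** *Suppose that AF.1–AF.3, AM.1, AM.3 and AA.1 hold. Suppose also that $k_i\to\infty$, $v_i\in\mathcal D_{k_i}$ and $\langle v_i,\nabla^2f(x_{k_i})v_i\rangle\le-2\epsilon<0$. Then there are indices $t_i\ge k_i$ such that $x_{t_i}=x_{k_i}$, $v_i\in\mathcal D_{t_i}$ and $\Delta_{t_i}\to0$.*

**Proof.** If $\mathcal S$ is finite, then $\Delta_k\to0$ and we take $t_i=k_i$. Otherwise, let $t_i$ be the first successful index not smaller than $k_i$. Then $x_{t_i}=x_{k_i}$, and $v_i\in\mathcal D_{t_i}$ by AA.1. Theorem 3.1 and AM.3 give $\chi_{t_i}\le-\epsilon$ for large $i$, so that

$$f(x_{t_i})-f(x_{t_i+1})\ge\eta_1\kappa_{\rm wcc}\,\epsilon\min[\epsilon^2,\Delta_{t_i}^2].$$

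The left-hand side tends to zero, and hence so does $\Delta_{t_i}$. □

Our last preliminary collects the estimates available near a point of negative curvature.

**Lemma 3.5** *Suppose that AF.1–AF.3 and AM.1–AM.3 hold, and that $\langle d,\nabla^2f(x_*)d\rangle<0$ for a unit vector $d$. Then there exist $\epsilon,\sigma>0$ with the following property. For each $\omega>0$, there are an index $k_0$ and a closed ball $\mathcal N$ of centre $x_*$ and radius $r>0$ such that*

*(a) $\langle v,\nabla^2f(x)v\rangle\le-2\epsilon$ if $x\in\mathcal N$ and $\|v-d\|\le\sigma$;*

*(b) $\chi_k\le-\epsilon$ if $k\ge k_0$, $k\in\mathcal T(d,\sigma)$ and $x_k\in\mathcal N$;*

*(c) $\|\nabla^2f(x)-\nabla^2f(y)\|\le\frac12\omega$ for all $x,y\in\mathcal N$;*

*(d) (3.2) holds if $k\ge k_0$ and $x_k,\,x_k+s_k\in\mathcal N$.*

**Proof.** By continuity, $\epsilon$ and $\sigma$ can be chosen so that (a) holds for all small $r$, and (c) also holds for all small $r$. Statement (b) follows from (a), Theorem 3.1 and AM.3. Finally, for some $\xi\in[x_k,x_k+s_k]$, the difference $f(x_k+s_k)-m_k(x_k+s_k)$ equals

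$$\tfrac12\big\langle s_k,\big([\nabla^2f(\xi)-\nabla^2f(x_k)]+[\nabla^2f(x_k)-H_k]+[H_k-\nabla^2m_k(\xi)]\big)s_k\big\rangle.$$

For $r$ small and $k_0$ large, each bracket contributes at most $\frac14\omega\|s_k\|^2$ in absolute value, by (c), AM.3 and AM.2 respectively. □

We are now ready for the main deterministic result.

**Theorem 3.6** *Suppose that AF.1–AF.3, AM.1–AM.3 and AA.1–AA.4 hold, and that a subsequence $\{x_{k_i}\}$ converges to $x_*$. Then $\nabla f(x_*)=0$, and*

*(i) $\langle d,\nabla^2f(x_*)d\rangle\ge0$ for every $d\in\mathcal D$ such that ${\rm dist}(d,\mathcal D_{k_i})\to0$;*

*(ii) if $\|x_{k+1}-x_k\|\to0$, then $x_*$ is weakly second-order critical.*

**Proof.** Theorem 3.1 gives $\nabla f(x_*)=0$. Suppose that $\langle d,\nabla^2f(x_*)d\rangle<0$ for some $d\in\mathcal D$, and that the hypothesis of (i) or of (ii) holds. Take $\epsilon$ and $\sigma$ from Lemma 3.5, let $q=q(d,\sigma)$, and set

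$$c=\eta_2\kappa_{\rm wcc}\,\epsilon\,\gamma_4^{-2(q+1)}.$$

Choose $\omega>0$ such that

$$\omega\le\min[\omega_0,(1-\eta_2)\kappa_{\rm wcc}\epsilon]\quad\text{and}\quad\kappa_{\rm trp}\sqrt\omega<c. \tag{3.4}$$

Let $\mathcal N$, $r$ and $k_0$ be given by Lemma 3.5 for this $\omega$, and let $\delta=\min[\epsilon,\,r/(2\gamma_4\kappa_{\rm dst})]$.

We first claim that there are indices $t_i\to\infty$ with

$$t_i\in\mathcal T(d,\sigma),\qquad x_{t_i}\to x_*\qquad\text{and}\qquad\Delta_{t_i}\to0. \tag{3.5}$$

In case (i), $k_i\in\mathcal T(d,\sigma)$ for large $i$. In case (ii), we replace $k_i$ by the first index of $\mathcal T(d,\sigma)$ not smaller than $k_i$. By AA.2 and AA.3, this moves the iterate by at most $q$ accepted steps when $i$ is large, so the limit is still $x_*$. In both cases, Lemmas 3.5(a) and 3.4 now give (3.5).

Since $\Delta_{t_i}\to0$, infinitely many indices lie outside $\mathcal V$. We may thus fix $t=t_i$ so large that

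$$\Delta_t\le\delta,\qquad\|x_t-x_*\|\le\tfrac12r,\qquad f(x_t)-f_\infty<c\,\delta^2, \tag{3.6}$$

and that the last index $j<t$ outside $\mathcal V$ exists and satisfies $j\ge k_0$. Both $x_t$ and $x_t+s_t$ lie in $\mathcal N$. Hence $\delta m_t\ge\kappa_{\rm wcc}\epsilon\Delta_t^2$ by (2.3) and Lemma 3.5(b), and $t\in\mathcal V$ by (3.1), (3.4) and Lemma 3.5(d).

Let $\ell$ be the first index after $t$ such that $\ell\notin\mathcal V$ or $\Delta_\ell>\delta$. It exists by AA.4, and $\Delta_\ell\le\gamma_4\delta$. All iterations strictly between $j$ and $\ell$ are very successful. Lemma 3.2 therefore shows that $x_k$ and $x_k+s_k$ lie in $\mathcal N$ for $j\le k\le\ell$.

Now let $u$ be the last index of $\mathcal T(d,\sigma)$ in $\{t,\dots,\ell-1\}$. Iterations $u+1,\dots,\ell-1$ are successful and outside $\mathcal T(d,\sigma)$, so that $\ell-u\le q+1$ and $\Delta_\ell\le\gamma_4^{q+1}\Delta_u$. Since $u\in\mathcal V$, $\chi_u\le-\epsilon$ and $\Delta_u\le\epsilon$, we obtain

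$$f(x_j)-f(x_\ell)\ge f(x_t)-f(x_\ell)\ge\eta_2\kappa_{\rm wcc}\epsilon\Delta_u^2\ge c\,\Delta_\ell^2. \tag{3.7}$$

If $\Delta_\ell>\delta$, this contradicts (3.6). Otherwise $\ell\notin\mathcal V$, and Lemma 3.3 applies to $j$ and $\ell$ because of Lemma 3.5(c) and (d). Together with (3.4), it gives $f(x_j)-f(x_\ell)<c\,\Delta_\ell^2$, which contradicts (3.7). □

In the fixed-set case, part (i) is the conclusion of [9, Theorem 3.11], obtained without (2.5) and without Lipschitz continuity of any Hessian. The hypothesis of part (ii) holds if the iterates converge. It also holds if accepted nonzero steps satisfy $\delta m_k\ge\psi(\|s_k\|)$ for some positive non-decreasing function $\psi$ on $(0,\infty)$, however small. We show in Section 5 that it cannot be omitted.

If one prefers to keep (2.5), then it is AA.3 that becomes redundant.

**Theorem 3.7** *In the fixed-set case, suppose that AF.1–AF.3, AM.1–AM.3, AA.1, AA.4 and (2.5) hold. Then every limit point of $\{x_k\}_{k\in\mathcal T}$ is weakly second-order critical.*

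**Proof.** Such a point $x_*$ is first-order critical by Theorem 3.1. Suppose that it has negative curvature along some $d\in\mathcal D$. Apply Lemma 3.5 with $\omega=(1-\eta_2)\min[\kappa_{\rm qmd},\kappa_{\rm wcc}\epsilon]$, and derive (3.5) as in case (i) above. Fix $t=t_i$ such that $\|x_t-x_*\|\le\frac12r$ and $\kappa_{\rm dst}\Delta_t\le\min[\epsilon,\frac12r]$, and such that the last index $j<t$ outside $\mathcal V$ satisfies $j\ge k_0$.

By Lemma 3.2, $\Delta_j\le\epsilon$ and $x_j,\,x_j+s_j\in\mathcal N$. Using (2.3) if $j\in\mathcal T$ and (2.5) otherwise, we find that $(1-\eta_2)\delta m_j\ge\omega\|s_j\|^2$. This contradicts (3.1) and Lemma 3.5(d). □

Either AA.3 or (2.5) may thus be deleted from [9, Theorem 3.11]. They may not both be deleted.

**Theorem 3.8** *Let $\kappa_{\rm red}\le\frac12$, $\gamma_1=\gamma_2=\frac12$, $\gamma_3=\gamma_4=8$, and let $\mathcal D$ be the unit sphere of $\mathbb R^3$. There are a smooth compactly supported $f$ and a fixed-set run of Algorithm 2.1, using second-order Taylor models and satisfying AA.1 and AA.2, which converges to a point $x_*$ with $\chi(x_*)=-1$.*

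**Proof.** Let $f(y,z,w)=\frac18y^8-\frac12z^2+w^3$ on the unit ball, with a smooth cut-off outside. All iterates will be near the origin with $w=0$. Thus $H_k={\rm diag}(7y^6,-1,0)$ has norm one, and (2.1) holds whenever $\delta m_k\ge\frac14\|g_k\|^2$. We describe a cycle starting at $(y,0,0)$, where $y>0$ is small, with a radius of at least $3g^{2/3}$, where $g=y^7$. Only its second stage is a test.

1. While the radius is at least $3g^{2/3}$, try the step $(-g,0,2g^{2/3})$. The model decreases by $g^2(1-\frac72y^6)$, but $f$ increases by at least $7g^2$. These iterations fail, and leave a radius $\zeta\in[\frac32g^{2/3},3g^{2/3})$.

2. Take the step $(0,\zeta,0)$. Then $\delta m_k=\frac12\zeta^2$, conditions (2.1) and (2.3) hold, and $\rho_k=1$.

3. Let $i$ be the least integer with $4^i\ge\zeta/g$, and take $i$ steps, each multiplying $z$ by $\sqrt2$. For each of them, $\delta m_k=\frac12z^2\ge\frac14(g^2+z^2)$ and $\rho_k=1$. At the end, $z^2=2^i\zeta^2$ and the radius is $8^{i+1}\zeta$.

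4. Take the step $(-h,-z,0)$, where $h=2z^2/g$. It lies in the trust region, because $h\le2\cdot8^i\zeta$ and $z\le8^i\zeta$. Since $\sqrt{\zeta/g}\le2^i<2\sqrt{\zeta/g}$, the length $h$ lies between two fixed positive multiples of $g^{1/6}=y^{7/6}$. Hence $\delta m_k=z^2(\frac32-7h/y)\ge z^2$ for small $y$, and (2.1) holds. Moreover $\rho_k\ge1$, because $\partial^2f/\partial y^2$ decreases along the step.

The cycle ends at $(y-h,0,0)$, with $0<h<y$ and a radius large enough to start again. As $h$ is at least a fixed multiple of $y^{7/6}$, the iterates converge to the origin. Every cycle contains exactly one test, which is successful, so AA.1 and AA.2 hold. □

We now turn to random test directions, for which AA.3 typically fails. We need a quantitative form of Lemma 3.3, and therefore two stronger assumptions.

**AF.4** $\nabla^2f$ is Lipschitz continuous on $\mathbb R^n$ with constant $\kappa_{\rm LH}>0$.

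**AM.4** $m_k$ is the second-order Taylor expansion of $f$ at $x_k$.

Observe that AF.3 and AM.4 imply AM.1–AM.3, while AF.4 and AM.4 imply

$$|f(x_k+s_k)-m_k(x_k+s_k)|\le\kappa_{\rm LH}\|s_k\|^3. \tag{3.8}$$

**Lemma 3.9** *Suppose that AF.1–AF.4, AM.4 and AA.4 hold. There are constants $\delta_0,\kappa_{\rm lip}>0$ such that, if $j<\ell$ are successive indices outside $\mathcal V$ and $\Delta_\ell\le\delta_0$, then*

$$f(x_j)-f(x_\ell)\le\kappa_{\rm lip}\Delta_\ell^{5/2}.$$

**Proof.** Let $\delta_0=\omega_0/(\kappa_{\rm LH}\kappa_{\rm dst})$. By (3.8) and Lemma 3.2, Lemma 3.3 applies with $\omega=\kappa_{\rm LH}\kappa_{\rm dst}\Delta_\ell$. We may thus take $\kappa_{\rm lip}=\kappa_{\rm trp}\sqrt{\kappa_{\rm LH}\kappa_{\rm dst}}$. □

Let $f$, $x_0$ and $\Delta_0$ be deterministic. Let $\{\mathcal F_k\}$ be a filtration such that $x_k$ and $\Delta_k$ are $\mathcal F_k$-measurable, while $s_k$, $\chi_k$ and the distances ${\rm dist}(d,\mathcal D_k)$ are $\mathcal F_{k+1}$-measurable. We replace AA.2 and AA.3 by the following assumption.

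**AA.5** For each $d\in\mathcal D$ and $\sigma>0$, there is a $p(d,\sigma)>0$ such that $\mathbb P[k\in\mathcal T(d,\sigma)\mid\mathcal F_k]\ge p(d,\sigma)$ almost surely for all $k$.

These probabilities may be arbitrarily small, whatever the values of $\gamma_1,\dots,\gamma_4$. We shall use Lévy's form of the Borel–Cantelli lemma [8, Section 4.3]: if $A_k\in\mathcal F_{k+1}$, then, almost surely, infinitely many $A_k$ occur whenever $\sum_k\mathbb P[A_k\mid\mathcal F_k]=\infty$. The next result concerns the complete sequence of iterates, and needs neither vanishing steps nor limit points.

**Theorem 3.10** *Suppose that AF.1–AF.4, AM.4, AA.1, AA.4 and AA.5 hold. Then, with probability one,*

$$\lim_{k\to\infty}\|g_k\|=0\quad\text{and}\quad\liminf_{k\to\infty}\chi(x_k)\ge0.$$

**Proof.** The first limit is Theorem 3.1. Fix $\epsilon>0$, and let $E$ be the event that $\chi(x_k)\le-3\epsilon$ infinitely often. It suffices to show that $\mathbb P[E]=0$. Call $k$ a *detection* if $\chi_k\le-\epsilon$, and a *miss* if $\chi(x_k)\le-2\epsilon$ and $k$ is not a detection.

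We first bound the probability of a miss. Let $\sigma=\epsilon/(4\kappa_{\rm uH})$, so that curvatures along unit vectors at distance at most $\sigma$ differ by at most $\frac12\epsilon$. Let $\mathcal D'\subseteq\mathcal D$ be a finite ordered $\sigma$-net of $\mathcal D$, and let $p\in(0,1)$ be a lower bound for $p(d,\sigma)$ on $\mathcal D'$. If $\chi(x_k)\le-2\epsilon$, some $d\in\mathcal D'$ satisfies $\langle d,H_kd\rangle\le-\frac32\epsilon$. The first such $d$ is $\mathcal F_k$-measurable, and $k$ is a detection if $k\in\mathcal T(d,\sigma)$. Hence

$$\mathbb P[k\text{ is a detection}\mid\mathcal F_k]\ge p\quad\text{on }\{\chi(x_k)\le-2\epsilon\}. \tag{3.9}$$

In particular, $\mathbb P[k\text{ is a miss}\mid\mathcal F_k]\le1-p$.

Let $\theta=(\eta_2\kappa_{\rm wcc}\epsilon/\kappa_{\rm lip})^{2/5}$, and let $N(\Delta)$ be the largest integer $N$ with $\gamma_4^N<\theta\Delta^{-1/5}$. Since $N(\Delta)\ge\log_{\gamma_4}(\theta\Delta^{-1/5})-1$, there are constants $C,\beta>0$ such that $(1-p)^{N(\Delta)}\le C\Delta^\beta$ for all $\Delta>0$. Choose $\delta\in(0,\Delta_0)$ so small that $N(\delta)\ge1$ and

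$$\delta\le\min\left[\epsilon,\ \delta_0,\ \frac{(1-\eta_2)\kappa_{\rm wcc}\epsilon}{\kappa_{\rm LH}},\ \frac{\epsilon}{\kappa_{\rm LH}\kappa_{\rm dst}}\right],\qquad\frac{C\delta^\beta}{1-\gamma_3^{-\beta}}\le\frac12. \tag{3.10}$$

Call $t$ a *start* if it is a detection with $\chi(x_t)\le-3\epsilon$ and $\Delta_t\le\delta$. By (3.9) and Lévy's lemma, almost surely on $E$ there are infinitely many detections $k$ with $\chi(x_k)\le-3\epsilon$. Lemma 3.4, applied with $\frac12\epsilon$, then gives infinitely many starts.

Consider a start $t$. By (2.3), (3.1), (3.8) and (3.10), $t\in\mathcal V$. Let $\ell$ be the first later index such that $\ell\notin\mathcal V$ or $\Delta_\ell>\delta$, and put $\mathcal R=\{t,\dots,\ell-1\}$. For $u\in\mathcal R$, Lemma 3.2 gives $\|x_u-x_t\|\le\kappa_{\rm dst}\delta$, whence $\chi(x_u)\le-2\epsilon$ by AF.4. Each $u\in\mathcal R$ is therefore a detection or a miss.

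Let $M_u$ be the event that $u\in\mathcal R$ and that $u+1,\dots,u+N(\Delta_u)$ are all misses. Both $\Delta_u$ and the event $\{u\in\mathcal R\}$ are $\mathcal F_{u+1}$-measurable. Successive conditioning thus gives $\mathbb P[M_u\mid\mathcal F_{u+1}]\le C\Delta_u^\beta\,\mathbf 1_{\{u\in\mathcal R\}}$. On $\mathcal R$, the radii grow by a factor of at least $\gamma_3$ per iteration and do not exceed $\delta$. Consequently, on the event that $t$ is a start,

$$\mathbb P\Big[\bigcup_{u\ge t}M_u\ \Big|\ \mathcal F_{t+1}\Big]\le\mathbb E\Big[\sum_{u\in\mathcal R}C\Delta_u^\beta\ \Big|\ \mathcal F_{t+1}\Big]\le\frac12. \tag{3.11}$$

Suppose that none of the $M_u$ occurs, and let $u$ be the last detection in $\mathcal R$. Since $u+1,\dots,\ell-1$ are misses, $\ell-u\le N(\Delta_u)$, and so $\Delta_\ell<\theta\Delta_u^{4/5}$. It follows that

$$f(x_t)-f(x_\ell)\ge\eta_2\kappa_{\rm wcc}\epsilon\Delta_u^2>\kappa_{\rm lip}\Delta_\ell^{5/2}. \tag{3.12}$$

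As $\Delta_t<\Delta_0$, there is a last index $j<t$ outside $\mathcal V$. If $\Delta_\ell\le\delta$, then $\ell\notin\mathcal V$, and (3.12) contradicts Lemma 3.9. Thus $\Delta_\ell>\delta$, and $f(x_t)-f_\infty>\kappa_{\rm lip}\delta^{5/2}$.

Finally, let $\tau_\nu$ be the first start not smaller than $\nu$. Since $\{\tau_\nu=t\}\in\mathcal F_{t+1}$, using (3.11) on each of these events and summing over $t\ge\nu$ yields

$$\mathbb P\big[f(x_\nu)-f_\infty>\kappa_{\rm lip}\delta^{5/2}\big]\ge\tfrac12\mathbb P[\tau_\nu<\infty]\ge\tfrac12\mathbb P[E].$$

The left-hand side tends to zero as $\nu\to\infty$, and hence $\mathbb P[E]=0$. □

We may now obtain full second-order criticality from a single direction per iteration.

**Corollary 3.11** *Consider the single-direction case (2.6), and suppose that AF.1–AF.3 and AA.4 hold.*

*(i) Let $\{v_i\}_{i\ge0}$ be dense in the unit sphere, and let $d_k=v_i$, where $2^i$ is the largest power of two dividing $k+1$. If AM.1–AM.3 hold and $\|x_{k+1}-x_k\|\to0$, then every limit point of $\{x_k\}$ is second-order critical.*

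*(ii) Let $d_k$ be uniformly distributed on the unit sphere and independent of $\mathcal F_k$. If AF.4 and AM.4 hold, then, with probability one, every limit point of $\{x_k\}$ is second-order critical.*

**Proof.** Take the unit sphere for $\mathcal D$. The rule (2.6) ensures AA.1. In (i), $v_i$ recurs every $2^{i+1}$ iterations, so AA.2 and AA.3 hold and Theorem 3.6(ii) applies. In (ii), AA.5 holds because spherical caps have positive measure, and Theorem 3.10 applies. □

## 4 The cost of deleting the quadratic decrease condition

Although (2.5) is not needed for convergence, it may influence its speed. We examine this question in the fixed-set case. Since unsuccessful iterations must now be counted, we strengthen AA.1–AA.3 as follows.

**AA.6** For some integer $q\ge0$, any $q+1$ consecutive iterations include a test iteration. Moreover, $k+1\in\mathcal T$ whenever $k\in\mathcal T\setminus\mathcal S$.

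**Theorem 4.1** *In the fixed-set case, suppose that AF.1–AF.4, AM.4, AA.4 and AA.6 hold, and let $\epsilon\in(0,1]$. Then the first test iteration $K$ such that*

$$\|g_K\|\le\epsilon^{5/2}\quad\text{and}\quad\chi(x_K)\ge-\epsilon$$

*satisfies $K=O(\epsilon^{-5})$. If (2.5) also holds, a test iteration with $\|g_k\|\le\epsilon^{3/2}$ and $\chi(x_k)\ge-\epsilon$ occurs within $O(\epsilon^{-3})$ iterations. The implied constants depend only on $q$, $\Delta_0$, $\kappa_{\rm uH}$, $\kappa_{\rm LH}$, $f(x_0)-\kappa_{\rm lbf}$ and the constants of the algorithm.*

**Proof.** We provisionally allow $K=\infty$. Let $\kappa_0=\min[\kappa_{\rm red}/\kappa_{\rm uH},\kappa_{\rm wcc}]$. At a test iteration $k<K$, either (2.1) gives $\delta m_k\ge\kappa_0\min[\epsilon^5,\epsilon^{5/2}\Delta_k]$, or (2.3) gives $\delta m_k\ge\kappa_0\epsilon\min[\epsilon^2,\Delta_k^2]$. In both cases,

$$\delta m_k\ge\kappa_0\,\epsilon\min[\epsilon^4,\Delta_k^2]. \tag{4.1}$$

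Set $\delta=c\,\epsilon^2$, where $c>0$ is chosen so that

$$c<\min[1,\Delta_0,\delta_0],\qquad\kappa_{\rm LH}c\le(1-\eta_2)\kappa_0,\qquad\kappa_{\rm lip}\sqrt c<\eta_2\kappa_0\gamma_4^{-2(q+1)}.$$

By (3.1), (3.8) and (4.1), every test iteration $t<K$ with $\Delta_t\le\delta$ is very successful.

We claim that, after such a test, all iterations before $K$ are very successful as long as the radius does not exceed $\delta$. Otherwise, let $\ell$ be the first exception. Let $j$ be the last index before $t$ outside $\mathcal V$, which exists since $\Delta_t<\Delta_0$, and let $u$ be the last test before $\ell$. Then $\ell-u\le q+1$, and (4.1) and Lemma 3.9 give

$$\eta_2\kappa_0\,\epsilon\,\gamma_4^{-2(q+1)}\Delta_\ell^2\le f(x_u)-f(x_{u+1})\le f(x_j)-f(x_\ell)\le\kappa_{\rm lip}\sqrt c\,\epsilon\,\Delta_\ell^2.$$

This contradicts the choice of $c$, and proves the claim.

When the radius enters $(0,\delta]$, it exceeds $\gamma_1\delta$, and at most $q$ iterations precede the next test. The claim therefore implies that

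$$\Delta_k\ge\Delta_{\min}\stackrel{\rm def}{=}\gamma_1^{q+1}\delta\quad\text{for all }k\le K.$$

By (4.1), the number $N_T$ of successful tests before $K$ is then at most

$$\frac{f(x_0)-\kappa_{\rm lbf}}{\eta_1\kappa_0\,\epsilon\,\Delta_{\min}^2}=O(\epsilon^{-5}).$$

By AA.6, each maximal block of non-test iterations has length at most $q$, and begins at $k=0$ or just after a successful test. There are thus at most $N_S=N_T+q(N_T+1)$ successful iterations before $K$. If $N_U$ unsuccessful iterations precede a finite index $k\le K$, then

$$\Delta_{\min}\le\Delta_k\le\Delta_0\,\gamma_4^{N_S}\gamma_2^{N_U}.$$

Hence $N_U=O(\epsilon^{-5})$, and the first statement follows.

For the second statement, the new tolerances give $\delta m_k\ge\kappa_0\epsilon\min[\epsilon^2,\Delta_k^2]$ in place of (4.1). Together with (2.5), (3.1) and (3.8), this shows that every iteration before termination is very successful if $\Delta_k\le c'\epsilon$, where $c'=\min[1,\Delta_0,(1-\eta_2)\min[\kappa_0,\kappa_{\rm qmd}]/\kappa_{\rm LH}]$. The same count then applies with $\Delta_{\min}=\gamma_1c'\epsilon$. □

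The second bound has the order known for full curvature information [3]. We now show that the larger exponent in the first is not an artefact of the proof.

**Theorem 4.2** *Let $\kappa_{\rm red}\le\frac12$, $\gamma_1=\gamma_2=\frac12$, $\gamma_3=\gamma_4=2$, $\Delta_0=\frac1{100}$ and $q=2$, and let $\mathcal D$ be the unit sphere of $\mathbb R^3$. For each $\epsilon\in(0,\frac18]$, there are a function and a run satisfying the assumptions of the first statement of Theorem 4.1, with $\kappa_{\rm uH}$, $\kappa_{\rm LH}$ and $f(x_0)-\kappa_{\rm lbf}$ bounded independently of $\epsilon$, such that $\chi(x_k)=-2\epsilon$ for all $k\le\epsilon^{-5}$.*

**Proof.** Let $G(y)=\epsilon^3+\min[y,0]^2$ on $I=[-1,\epsilon^{-3}+1]$. Extend $G$ to $\mathbb R$ so that it vanishes beyond distance one from $I$, with $G$, $G'$ and the Lipschitz constant of $G'$ bounded independently of $\epsilon$. Define

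$$f(y,z,w)=F(y)+2\epsilon\cos z+125\sin^3w,\qquad F(y)=-\int_0^yG(\tau)\,d\tau.$$

The required uniform bounds then hold. At a point $(y,0,0)$ with $y\in I$, the gradient is $(-G,0,0)$ and the Hessian is ${\rm diag}(F'',-2\epsilon,0)$. On $I$, the function $F''$ is non-increasing and $0\le F''\le2\sqrt G$.

We start at $(-\frac1{16},0,0)$ and only accept steps that increase $y$, so that $\epsilon^3\le G\le2^{-6}$ as long as $y\in I$. Write $b=G^{2/3}$. We arrange that each test iteration satisfies

$$\tfrac14b<\Delta_k\le\tfrac12b, \tag{4.2}$$

as is the case for $k=0$.

At a test iteration, take $s_k=(\Delta_k,0,0)$. Then

$$\delta m_k\ge G\Delta_k-\sqrt G\,\Delta_k^2\ge\tfrac12G\Delta_k\ge\epsilon\Delta_k^2,$$

where we used (4.2) and $\epsilon\le G^{1/3}$. Thus (2.1) and (2.3) hold. Since $F''$ is non-increasing, $\rho_k\ge1$, and the new radius lies in $(\frac12b,b]$. The step reduces $G$ by at most $2\sqrt G\Delta_k\le G^{7/6}\le\frac12G$. The new values $G_+$ and $b_+$ therefore satisfy $\frac12b\le b_+\le b$.

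While the radius exceeds $\frac12b_+$, perform non-test iterations with the step $(G_+,0,\frac14b_+)$. Its norm is at most $\frac12b_+$ and its model decrease is at least $\frac12G_+^2$, so that (2.1) holds. However, $f$ changes by at least

$$-G_+^2+125\sin^3(\tfrac14b_+)>-G_+^2+125(\tfrac15b_+)^3=0.$$

These iterations are thus unsuccessful. At most two of them restore (4.2), and a new test is then made.

This construction continues while $y\le\epsilon^{-3}$, after which we let every iteration be a test and minimize the model exactly. The first nonnegative value of $y$ is below one, and each later test in the construction increases $y$ by at most $\frac12\epsilon^2$. At least $2\epsilon^{-2}(\epsilon^{-3}-1)>\epsilon^{-5}+1$ tests are therefore made at points where $\chi=-2\epsilon$. □

## 5 Application to recursive multigrid trust-region methods

In [9, Section 4], the finest level of a V-cycle method is described as alternating between smoothing iterations, which test a set $\mathcal D_s$ of coordinate vectors, and recursive iterations, which test a set $\mathcal D_r$ of prolongated coarse directions. Each type is repeated until it succeeds. We take this abstract description as given, with normalized directions, and suppose that AF.1–AF.3, AM.1–AM.3 and AA.4 hold.

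To apply a fixed-set theory to $\mathcal D_s$, one must regard recursive iterations as non-test iterations and impose (2.5) on them, and conversely for $\mathcal D_r$. Theorem 3.6 removes this requirement. Indeed, if $\mathcal S$ is infinite, AA.1–AA.3 hold for $\mathcal D=\mathcal D_s\cup\mathcal D_r$ with $q(d,\sigma)=1$. Limit points of the smoothing iterates then have nonnegative curvature along $\mathcal D_s$, and those of the recursive iterates along $\mathcal D_r$. If the accepted steps tend to zero, all limit points are weakly second-order critical with respect to the union.

Some condition of this last kind is necessary in the abstract framework, as the following example shows. Let $\kappa_{\rm red}\le\frac12$, $\Delta_0=4$ and

$$f(y,z_1,z_2,w)=\tfrac12y^2+(\cos z_2-\cos z_1)\cos w.$$

This function satisfies AF.1–AF.4. At $(y,0,0,w)$, its gradient is $(y,0,0,0)$ and its Hessian is ${\rm diag}(1,\cos w,-\cos w,0)$. Use Taylor models, denote the coordinate vectors by $e_i$, and set

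$$x_k=(2^{-k},0,0,0),\ \ \mathcal D_k=\{e_2\}\quad(k\text{ even}),\qquad x_k=(2^{-k},0,0,\pi),\ \ \mathcal D_k=\{e_3\}\quad(k\text{ odd}).$$

Then $\chi_k=1$, $\delta m_k=\frac38\|g_k\|^2$ and $\rho_k=1$ for all $k$. This is a run of Algorithm 2.1, and it satisfies AA.1–AA.3 for $\mathcal D=\{e_2,e_3\}$. Yet $\chi=-1$ at both limit points, each of which is only ever tested along the wrong direction. Criticality of all limit points with respect to the union thus does not follow from (2.1), (2.3) and alternation alone. Under the assumptions of Theorem 3.10, random tests exclude this behaviour almost surely.

## 6 Conclusions and extensions

We have shown that the main theorem of [9] remains true without its quadratic model decrease condition and its Lipschitz assumptions, and that it extends to varying test directions. The decrease condition can alternatively replace the bounded spacing of tests, but the two cannot be dropped together. With exact Lipschitz Hessians, random tests of arbitrarily small fixed probability control the curvature along the whole sequence of iterates.

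Three limitations should be noted. First, the results for single directions are asymptotic. A uniform direction may detect negative curvature with a probability exponentially small in $n$ (compare [11]), so they do not compete in efficiency with Krylov techniques such as that of [7]. Second, the proofs use exact gradients and the expansion of the radius at every very successful iteration. Third, our examples use admissible but deliberately poor steps. Whether particular subproblem solvers improve on the exponent 5 of Theorem 4.1 without enforcing (2.5) is left open.
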